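\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Limits of Galerkin Approximation for Infinite-Dimensional
Mixed $H_2/H_\infty$ Closed-Loop Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the Nash solution of a finite-horizon mixed
$H_2/H_\infty$ game on a Hilbert space can be recovered from Galerkin games.
The coefficients are piecewise continuous, and the coupled Riccati equations
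are assumed to have a strongly regular solution with uniformly invertible
feedback block. In general the answer is no. We construct a solvable
deterministic game, with zero generator and time-varying coefficients, such
that no Galerkin game resolving three fixed vectors has an equilibrium,
however the state, input and output subspaces are chosen. Continuous
time-dependent weights on the input and output coordinates restore
solvability and strong convergence, for any consistently discretized
semigroup, if the plant is time invariant or one input is absent from the
diffusion. Without either condition, and with infinite-dimensional input
and output spaces, every noncompact semigroup admits a plant for which
weighted games with bounded gains also fail to converge. For quasi-contractive
semigroups and such spaces, all these solutions are Galerkin limits if and
only if the semigroup is compact.
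\end{abstract}

\begin{IEEEkeywords}
Infinite-dimensional systems, Mixed $H_2/H_\infty$ control, Nash differential
game, Coupled Riccati equations, Galerkin approximation, Counterexample
\end{IEEEkeywords}

\section{Introduction}

In the game formulation of mixed $H_2/H_\infty$ control, the controller
minimizes the output energy while the disturbance maximizes it at a
quadratic price. The formulation is due to Limebeer, Anderson, and Hendel
\cite{lah}, and was extended to multiplicative noise in \cite{cz,zzc}.
Shen, Zhang, Meng, and Tang \cite{szmt} recently carried it to stochastic
evolution equations. For a heat equation whose bounded coefficients are
multiples of the identity, they proved that the spectral Galerkin games are
solvable and converge. They left open the construction of convergent
Galerkin approximations for general noncommuting coefficients.

Approximation theory is well developed for a single criterion. Gibson
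\cite{gibson} showed that finite-horizon LQ Riccati operators converge
strongly when the approximating systems and their adjoints do; no
compactness is needed. Ito and Morris \cite{im} treated infinite-horizon
$H_\infty$ control under compactness and uniform stabilizability
hypotheses; see also \cite{marinoschi}. Error estimates for stochastic
parabolic LQ control are given in \cite{pw}. Negative results such as
\cite{bip} concern a particular scheme.

We show that for the mixed game every choice of subspaces can fail. Call a
strongly regular coupled Riccati solution \emph{nondegenerate} if the block
operator that determines the two gains is uniformly invertible. For
piecewise continuous coefficients, the results are the following.
\begin{itemize}
\item \textbf{A game with no solvable fine Galerkin model:}
There is a deterministic time-varying plant, with zero generator and a
nondegenerate solution, such that no Galerkin game resolving three fixed
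vectors has a closed-loop equilibrium. The state, control, disturbance and
output subspaces may be chosen independently, with full knowledge of the
plant (Theorem~\ref{thm:det}).
\item \textbf{A convergent weighted scheme:}
Suppose that the plant is time invariant, or that the diffusion omits one of
the inputs. Given any consistent discretization of the semigroup, every
nondegenerate solution is a strong limit of finite-dimensional solutions,
obtained by switching input or output coordinates at staggered times
(Theorem~\ref{thm:weighted}). This covers the plant above.
\item \textbf{An obstruction to weighted schemes:}
For every noncompact semigroup, with infinite-dimensional input and output
spaces, there is a time-varying plant with $(x,u,v)$-dependent noise whose
nondegenerate solution is not even a weak limit of consistent, continuously
weighted games with bounded gains (Theorem~\ref{thm:parity}). For such spaces,
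compactness is therefore the exact condition on a quasi-contractive semigroup
for all nondegenerate solutions to be Galerkin limits (Corollary~\ref{cor}).
\end{itemize}

Several ideas are borrowed from operator theory. The first example ends with
a dimension count modelled on Halmos's proof that the shift is not
quasitriangular \cite{halmos}; see \cite{brown} for the connection with finite
sections. The work here is to make solvability of a game enforce that count.
The weighted scheme spreads a homotopy along a quasicentral approximate unit
\cite{arveson,kasparov}, as in Voiculescu's theorem on quasidiagonality
\cite{voiculescu}. The last example uses the connectedness of the orthogonal
group of a real infinite-dimensional Hilbert space \cite{putnam}, in the
spirit of the parity of \cite{fp}.

Section II sets up the game, and Section III defines its Galerkin models and
treats the compact cases. Sections IV, V and VI prove the three results in
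order. Section VII concludes.

\section{Preliminaries}

\subsection{Functional Setting and System Model}

The spaces $H,U,V,Z$ are real separable Hilbert spaces, and $W$ is a scalar
Brownian motion. Fix $T,\gamma>0$. We write $\|\cdot\|_\infty$ for the
supremum over time of the operator norm, $[a,b]=ab-ba$, and $f\otimes f$ for
the map $x\mapsto\ip{x}{f}f$. Operator integrals are strong integrals. The
plant and the costs are
\[
dx=\big[(A+A_1)x+B_1u+C_1v\big]ds+\big[A_2x+B_2u+C_2v\big]dW,
\]
\[
J_2=\mathbb E\int_t^T\big(\|Mx\|^2+\|u\|^2\big)ds,\qquad
J_1=\gamma^2\,\mathbb E\int_t^T\|v\|^2ds-J_2 .
\]
Here $x,u,v,Mx$ take values in $H,U,V,Z$, respectively.

\begin{assum}\label{as:plant}
The operator $A$ generates a $C_0$-semigroup $S$. The other coefficients are
deterministic functions of time with values in the bounded operators. They
and their adjoints are piecewise strongly continuous, with finitely many
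pieces and one-sided limits. We take them right-continuous on $[0,T)$ and
left-continuous at $T$.
\end{assum}

This assumption is in force throughout. We call $S$ \emph{compact} if $S(t)$
is compact for every $t>0$.

A closed-loop Nash equilibrium is a pair of essentially bounded gains
$K=(K_U,K_V)$ with the following property for every initial pair. The
feedback $v=K_Vx$ minimizes $J_1$ when $u=K_Ux$, and the feedback $u=K_Ux$
minimizes $J_2$ when $v=K_Vx$.

\subsection{Coupled Riccati Equations}

For a self-adjoint pair $P=(P_1,P_2)$, the stationarity conditions are
\begin{equation}\label{eq:block}
\mathbb B(P)\binom{K_U}{K_V}
=-\binom{B_1^*P_2+B_2^*P_2A_2}{C_1^*P_1+C_2^*P_1A_2},\qquad
\mathbb B(P)=\begin{pmatrix}I+B_2^*P_2B_2&B_2^*P_2C_2\\
C_2^*P_1B_2&\gamma^2I+C_2^*P_1C_2\end{pmatrix}.
\end{equation}
With $F=A_1+B_1K_U+C_1K_V$ and $G=A_2+B_2K_U+C_2K_V$, put
\begin{align*}
\mathfrak R_1&=P_1F+F^*P_1+G^*P_1G-M^*M-K_U^*K_U+\gamma^2K_V^*K_V,\\
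\mathfrak R_2&=P_2F+F^*P_2+G^*P_2G+M^*M+K_U^*K_U .
\end{align*}
The coupled equations of \cite{szmt} consist of \eqref{eq:block} and
\begin{equation}\label{eq:mild}
P_i(s)=\int_s^TS(r-s)^*\mathfrak R_i(r)S(r-s)\,dr,\qquad i=1,2.
\end{equation}

\begin{defn}
A \emph{solution} is a strongly continuous pair $P$ on $[0,T]$, with strongly
measurable and essentially bounded gains, that satisfies \eqref{eq:block}
a.e.\ and \eqref{eq:mild}. It is \emph{strongly regular} if the diagonal
entries of $\mathbb B(P)$ are uniformly positive. It is \emph{nondegenerate}
if, in addition, $\mathbb B(P)$ has a uniformly bounded inverse.
\end{defn}

If $B_2=0$ or $C_2=0$, the block is diagonal and strong regularity implies
nondegeneracy. Two known results connect the equations with the game.
\begin{itemize}
\item A strongly regular solution gives an equilibrium with costs
$\ip{P_i(t)\xi}{\xi}$ from $x(t)=\xi$, and the gain from $v$ to $(Mx,K_Ux)$
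is less than $\gamma$ \cite[Section V]{szmt}.
\item In finite dimensions, the gains and cost matrices of any closed-loop
equilibrium satisfy \eqref{eq:block}--\eqref{eq:mild}, even if the gains are
only square integrable \cite[Section 5]{sy}.
\end{itemize}

\begin{rem}\label{rem:scale}
Multiplying $C_1,C_2$ by $\gamma$ turns a game at level $1$ into one at level
$\gamma$. When $A=A_1=0$, the time interval can be shortened by a factor
$\lambda>0$ if $A_2,B_1,C_1,M$ are multiplied by $\sqrt\lambda$. Neither
operation changes the values taken by $P$. Our examples may therefore be
built with $\gamma=1$ on any convenient interval.
\end{rem}

\subsection{Approximate Solutions}

Where $\mathbb B(P)$ is invertible, \eqref{eq:block} defines
$K=\mathcal K(P)$, and the right-hand side of \eqref{eq:mild} defines
$\mathcal TP$. Call a strongly continuous self-adjoint pair
\emph{$L$-regular} if the norms of $S$, the bounded coefficients, $P$ and
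$\mathbb B(P)^{-1}$ are at most $L$ on $[0,T]$, and the diagonal entries of
$\mathbb B(P)$ are at least $L^{-1}I$.

\begin{lem}\textit{(Stability and uniqueness)}\label{lem:stab}
There are $\eta_0,C>0$, depending only on $L,T,\gamma$, with the following
property. If $\tilde P$ is $L$-regular and its residual
$\eta=\|\tilde P-\mathcal T\tilde P\|_\infty$ is at most $\eta_0$, then there
is a $2L$-regular solution with
\[
\|P-\tilde P\|_\infty+\|K-\mathcal K(\tilde P)\|_\infty\le C\eta .
\]
Moreover, a plant with a nondegenerate solution has no other solution.
\end{lem}
\begin{pf}
By the Neumann series, there is $\varrho>0$ such that all pairs within
$\varrho$ of $\tilde P$ are $2L$-regular. On this tube, $\mathcal K$ and
$\mathfrak R_i$ are uniformly Lipschitz at each time. As long as the iterates
$P^j=\mathcal T^j\tilde P$ stay in the tube,
\[
\|P^{j+1}(s)-P^j(s)\|\le\eta\,[C'(T-s)]^j/j!.
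\]
If $\eta e^{C'T}\le\varrho$, they never leave it and converge to the required
solution.

Now let $P$ be nondegenerate and $P'$ any solution. Let $t$ be the smallest
time such that they agree on $[t,T]$. Their gains agree a.e.\ there, and both
forcing terms are bounded. Hence $\|P(s)-P'(s)\|=O(t-s)$ for $s<t$. If $t>0$,
then $P'$ lies in the tube around $P$ just before $t$, and Gronwall's
inequality contradicts the choice of $t$.
\end{pf}

\section{Galerkin Models of the Game}

\subsection{Plain and Weighted Models}

\begin{defn}\label{def:model}
A \emph{Galerkin model} consists of finite-rank orthogonal projections
$\Pi_H,\Pi_U,\Pi_V,\Pi_Z$ and an operator $\hat A$ on $\Pi_HH$. It is the game
on the four ranges with generator $\hat A$ and coefficients
\begin{equation}\label{eq:model}
\hat A_i=\Pi_HA_i\Pi_H,\quad \hat B_i=\Pi_HB_i\Pi_U,\quad
\hat C_i=\Pi_HC_i\Pi_V,\quad \hat M=\Pi_ZM\Pi_H .
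\end{equation}
In a \emph{weighted model}, $\Pi_U,\Pi_V,\Pi_Z$ are replaced in
\eqref{eq:model} by $D_U(s),D_V(s),D_Z(s)$. Each of these is a finite sum
$\sum_jw_j(s)f_j\otimes f_j$, with orthonormal $f_j$ and continuous
$w_j:[0,T]\to[0,1]$.
\end{defn}

The scheme of \cite{szmt} uses one spectral projection on all four spaces.
We extend the coefficients, gains and Riccati operators of a model by zero,
and put $\hat S(t)=e^{t\hat A}\Pi_H$. The equations of the model are then
\eqref{eq:block}--\eqref{eq:mild} with hatted data. The proof of
Lemma~\ref{lem:stab} applies to them unchanged.

A sequence of models is \emph{consistent} if
\begin{equation}\label{eq:cons}
\hat S(t)^*\to S(t)^*\quad\text{strongly, uniformly on }[0,T],
\end{equation}
and the input and output projections, or their weighted versions, tend to
$I$ in the same sense.

\begin{assum}\label{as:disc}
A sequence of pairs $(\Pi_H,\hat A)$ satisfying \eqref{eq:cons} is given.
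\end{assum}

Such a sequence exists whenever $S$ is quasi-contractive, that is,
$\|S(t)\|\le e^{\omega t}$. Take increasing finite-dimensional subspaces whose
union is a core of $A^*$, let $\hat A^*$ be the compression of $A^*$, and
apply the Trotter--Kato theorem. Only the positive results use
Assumption~\ref{as:disc}.

\subsection{The Compact Cases}

\begin{proposition}\textit{(Norm convergence under compactness)}
\label{prop:compact}
Let $P$ be a nondegenerate solution.
\begin{enumerate}
\item If every $M(s)$ is compact, then along any consistent sequence the
Galerkin models eventually have nondegenerate solutions, and
$\|\hat P-P\|_\infty+\|\hat K-K\|_\infty\to0$.
\item If $S$ is compact and Assumption~\ref{as:disc} holds, the same
conclusion holds along some consistent sequence.
\end{enumerate}
\end{proposition}
\begin{pf}
1) The essential norm is $\|Q\|_e=\lim_k\|Q(I-\pi_k)\|$, where
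$\pi_k\uparrow I$ are finite-rank projections. By \eqref{eq:block},
$\|K\|_e\le C\|P\|_e$, and hence $\|\mathfrak R_i\|_e\le C\|P\|_e$.
Dominated convergence in \eqref{eq:mild} gives
$\|P(s)\|_e\le C\int_s^T\|P(r)\|_e\,dr$. Thus $P$, $K$ and $\mathfrak R_i$
have compact values, and \eqref{eq:mild} shows that $P$ is norm continuous.

It follows that each product containing $P_i$ in \eqref{eq:block} ranges over
a relatively norm-compact set of compact operators. Compressions converge
uniformly on such sets. Therefore $\hat{\mathbb B}(P)\to\mathbb B(P)$ and
$\hat{\mathcal K}(P)\to K$ uniformly in norm.

Every term of $\mathfrak R_i$ has a compact factor, so
$\hat{\mathfrak R}_i(r)\to\mathfrak R_i(r)$ boundedly and in norm for each
$r$, both evaluated at $P$. By \eqref{eq:cons}, also
$\sup_t\|(\hat S(t)-S(t))^*\mathfrak R_i(r)\|\to0$. Hence the residual of $P$
in the model tends to zero, and Lemma~\ref{lem:stab} applies.

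2) Let $\pi_k\uparrow I$ on $Z$. In the plant with output $\pi_kM$, the
residual of $P$ is at most
\[
\int_0^T\sup_r\|(I-\pi_k)M(r)S(t)\|^2dt,
\]
which tends to zero because $S$ is compact. Apply Lemma~\ref{lem:stab}, then
apply part 1 to each of these plants and take a diagonal sequence.
\end{pf}

\section{A Deterministic Game With No Solvable Fine Galerkin Model}

In this section $A=A_1=A_2=B_2=C_2=0$ and $\gamma=1$. Write $B=B_1$, $C=C_1$,
$X=-P_1$ and $Y=P_2$. Then $K_U=-B^*Y$ and $K_V=C^*X$, and \eqref{eq:mild} is
a polynomial differential equation in operator norm. A \emph{compression} is
the plant \eqref{eq:model} with $\hat A=0$ and orthogonal projections of
arbitrary rank.

\subsection{Stages and Tests}

A \emph{stage} is a time interval on which at most one of $M,B,C$ is nonzero.
Let $X,Y$ be the values at its right end and $X^-,Y^-$ those at its left end.

\begin{lem}\textit{(Stage formulas)}\label{lem:stage}
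Suppose $0\le X\le Y$.
\begin{enumerate}
\item An output stage adds $\int M^*M\,ds$ to both $X$ and $Y$.
\item A control stage of length one with constant $B$ is always solvable.
With $u=-(I+B^*YB)^{-1}B^*Yx$,
\[
\ip{Q^-x}{x}=\|u\|^2+\ip{Q(x+Bu)}{x+Bu},\qquad Q\in\{X,Y\}.
\]
For $Q=Y$, this $u$ minimizes the right-hand side.
\item A disturbance stage with $R=\int CC^*ds$ is solvable if and only if
$\|R^{1/2}XR^{1/2}\|<1$. In that case
\[
X^-=X(I-RX)^{-1},\qquad Y^-=(I-XR)^{-1}Y(I-RX)^{-1}.
\]
\end{enumerate}
In all three cases $0\le X^-\le Y^-$.
\end{lem}
\begin{pf}
Part 1 is immediate. In part 2, $Y(s)$ solves the LQ Riccati equation, and
the costate $Y(s)x(s)$ is constant along the optimal path. The optimal control
is therefore the constant minimizer $u$. The equation for $X(s)$ evaluates the
same path with terminal weight $X$.

In part 3, let $R_s$ be the integral of $CC^*$ from $s$ to the right end.
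Then $X(s)=X(I-R_sX)^{-1}$ while $\|R_s^{1/2}XR_s^{1/2}\|<1$, and
$R_s^{1/2}X(s)R_s^{1/2}$ becomes unbounded if this norm reaches one. The
closed loop maps $x$ to $(I-RX)^{-1}x$, and $J_2$ has no running cost on the
stage. This gives $Y^-$. Finally,
$X^-=(I-XR)^{-1}(X-XRX)(I-RX)^{-1}$ and $0\le X-XRX\le Y$.
\end{pf}

For constant $C$ and length one, the condition in part 3 is $\|C^*XC\|<1$.
The next lemma forces every solvable compression to respect a chosen identity
of the plant.

\begin{lem}\textit{(Prepending a test)}\label{lem:test}
Consider a solvable plant made of such stages. Let $\varepsilon>0$, and let
$M,B,C$ be fixed bounded operators with $MB=MC$. Three stages can be prepended
so that the plant stays solvable and every solvable compression satisfies
\begin{equation}\label{eq:test}
\|(\hat M\hat C)^*\zeta\|^2\le\|(\hat M\hat B)^*\zeta\|^2
+\varepsilon^2\|\zeta\|^2,\qquad\zeta\in Z .
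\end{equation}
\end{lem}
\begin{pf}
In forward time, use unit stages with disturbance operator $\kappa C$, control
operator $\kappa B$, and output operator $(\kappa\varepsilon)^{-1}M$. Put
$D=MB/\varepsilon=MC/\varepsilon$. For $w\in V$,
\[
\min_u\big(\|u\|^2+\|MCw+MBu\|^2/\varepsilon^2\big)
=\|(I+DD^*)^{-1/2}Dw\|^2\le\frac{\|D\|^2}{1+\|D\|^2}\|w\|^2,
\]
and the minimizer has $\|u\|\le\|w\|$. Start from $x=\kappa Cw$ and use this
control. The old plant adds only $O(\kappa^2)\|w\|^2$ to $J_2$. Since
$X\le Y$, the new disturbance stage is solvable for small $\kappa$.

Now take a solvable compression, and put $\hat D=\hat M\hat B/\varepsilon$ and
$\hat E=\hat M\hat C/\varepsilon$. The old plant contributes a nonnegative
term to $X$. By parts 1 and 2 of Lemma~\ref{lem:stage}, the value of $X$ at
the right end of the new disturbance stage satisfies
\[
\kappa^2\ip{X\hat Cw}{\hat Cw}
\ge\min_u\big(\|u\|^2+\|\hat Ew+\hat Du\|^2\big)
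=\|(I+\hat D\hat D^*)^{-1/2}\hat Ew\|^2 .
\]
By part 3, the left-hand side is at most $\|w\|^2$. Hence
$\hat E\hat E^*\le I+\hat D\hat D^*$, which is \eqref{eq:test}.
\end{pf}

\subsection{The Counterexample}

Take $U=V=Z=\ell^2$ and $H=\ell^2\oplus\ell^2$, with coordinate inclusions
$\iota_1,\iota_2$. Let $e$ be the first basis vector of $\ell^2$.

\begin{thm}\textit{(Failure for all subspaces)}\label{thm:det}
There is $\varepsilon>0$ such that, for all $T,\gamma>0$, some plant
$\dot x=B(s)u+C(s)v$ with piecewise constant $B,C,M$ has the following
properties.
\begin{enumerate}
\item Its game has a nondegenerate solution on $[0,T]$.
\item A compression has no solution on $[0,T]$ if at least one of its four
projections has finite rank and
\begin{equation}\label{eq:seed}
\|(I-\Pi_H)\iota_1e\|\le\varepsilon,\qquad
\|(I-\Pi_V)e\|\le\varepsilon,\qquad \|(I-\Pi_Z)e\|\le\varepsilon .
\end{equation}
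\end{enumerate}
In particular, no Galerkin model with $\hat A=0$ that satisfies
\eqref{eq:seed} has a closed-loop Nash equilibrium, even with
square-integrable gains.
\end{thm}

The plant has two nearly resonant disturbance channels whose effects on the
controller cancel. A compression preserves the cancellation only if it
resolves at least as many modes of the second channel as of the first. The
tests force it to resolve one more mode of the first than of the second.

\begin{pf}
By Remark~\ref{rem:scale}, we may take $\gamma=1$ and $T=21$. Let $N$ be a
sufficiently large absolute constant, and let $\varepsilon=N^{-2}$. Constants
in $O(\cdot)$ are independent of $N$ and of the projections.

\step{Step 1: the plant.}
Let $\Sigma$ be the unilateral shift, so that $\Sigma^*\Sigma=I$ and
$I-\Sigma\Sigma^*=q:=e\otimes e$. Define partial isometries from $\ell^2$ to
$H$ by
\[
a_0=\iota_1\Sigma\Sigma^*,\qquad a_1=\iota_1,\qquad a_2=\iota_2\Sigma^* .
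\]
They satisfy
\[
a_1a_1^*+a_2a_2^*=I,\quad a_0^*a_0=a_2^*a_2,\quad
a_2^*a_0=a_2^*a_1=0,\quad a_1=a_0+\iota_1q .
\]
Put $N_1=N$, $N_2=2N$, $r_i=1-1/N_i$, and
\[
B_0=\frac{\iota_1}{N_1}+\frac{\iota_2}{N_2},\qquad
C_0=\frac{\sqrt N}{2}\Big(\frac{\iota_1}{N_1}-\frac{\iota_2}{N_2}\Big).
\]
On the last six unit intervals, the nonzero coefficients are, in forward order,
\[
C=C_0,\quad B=B_0,\quad C=\sqrt{r_1}\,a_1,\quad C=\sqrt{r_2}\,a_2,\quad
M=a_1^*,\quad M=a_2^* .
\]
At time $T-4$, Lemma~\ref{lem:stage} gives $X=\diag(N_1I,N_2I)$ and $Y=X^2$.
Hence $B_0^*YC_0=0$, and the control vanishes on the range of $C_0$. At time
$T-5$ we therefore have $C_0^*XC_0=\frac38I$. These six intervals are thus
solvable.

Apply Lemma~\ref{lem:test} five times, with the triples $(M,B,C)$ equal to
\[
(a_1^*,0,a_2),\quad (a_2^*,0,a_1),\quad (a_2^*-a_0^*,0,a_2+a_0),\quad
(a_2^*+a_0^*,0,a_2-a_0),\quad (a_1^*,a_1,a_1).
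\]
The resulting plant is solvable and has $\mathbb B=I$. This proves part 1.

\step{Step 2: consequences of the tests.}
Suppose that a compression as in part 2 has a solution. From now on $X,Y$
refer to that solution. Put
\[
m_i=\Pi_Za_i^*\Pi_H,\qquad \Theta_{ij}=m_ia_j\Pi_V,\qquad
\Delta_i=I-\Theta_{ii}\Theta_{ii}^* .
\]
The operators $\hat M\hat C$ of the third and fourth tests have average
$\Theta_{22}-\Theta_{00}$. Thus \eqref{eq:test} gives
\begin{gather}
\|\Theta_{12}\|,\ \|\Theta_{21}\|,\ \|\Theta_{22}-\Theta_{00}\|
\le\varepsilon,\label{eq:rigid}\\
\|\Theta_{11}^*\zeta\|^2\le\|\Pi_Ua_1^*m_1^*\zeta\|^2
+\varepsilon^2\|\zeta\|^2.\label{eq:control}
\end{gather}
The operator $\Theta_{ii}^*=\Pi_Va_i^*\Pi_Ha_i\Pi_Z$ is a product of
contractions. Its total loss of squared norm, $\ip{\Delta_i\zeta}{\zeta}$,
bounds the loss at each projection. Therefore
\begin{equation}\label{eq:loss}
\|(I-\Pi_Z)\zeta\|,\ \|(I-\Pi_V)a_i^*m_i^*\zeta\|\le\|\Delta_i^{1/2}\zeta\|,
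\qquad \|m_i^*\zeta-a_i\zeta\|\le2\|\Delta_i^{1/2}\zeta\| .
\end{equation}

\step{Step 3: the cancellation must persist.}
Let $m=\binom{m_1}{m_2}$ and $R=\sum_{i=1}^2r_i\Pi_Ha_i\Pi_Va_i^*\Pi_H$, so
that $\|m\|\le1$ and $\|R\|\le r_2$. At time $T-4$, Lemma~\ref{lem:stage} gives
\[
Y=m^*(I-mRm^*)^{-2}m,\qquad\|Y\|\le4N^2 .
\]
By \eqref{eq:rigid},
$mRm^*=\diag(r_i\Theta_{ii}\Theta_{ii}^*)_{i=1,2}+O(\varepsilon)$. Both of
these operators have norm at most $r_2$. The resolvent identity yields
\[
Y=\sum_{i=1}^2N_i^2\,m_i^*\Phi_im_i+O(N^3\varepsilon),\qquad
\Phi_i=\big(I+(N_i-1)\Delta_i\big)^{-2}.
\]
Since $\|\Delta_i^{1/2}\Phi_i\|=O(N^{-1/2})$, the last estimate in
\eqref{eq:loss} gives $m_i^*\Phi_im_i=a_i\Phi_ia_i^*+O(N^{-1/2})$. Hence
\begin{equation}\label{eq:cross}
Y=\diag\big(N_1^2\Phi_1,\ N_2^2\Sigma^*\Phi_2\Sigma\big)+O(N^{3/2}),\qquad
B_0^*YC_0=\frac{\sqrt N}{2}\big(\Phi_1-\Sigma^*\Phi_2\Sigma\big)+O(1).
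\end{equation}
From the state $\hat C_0w$ at time $T-5$, the controller uses
\[
u=-(I+\hat B_0^*Y\hat B_0)^{-1}\hat B_0^*Y\hat C_0w .
\]
The stage $[T-6,T-5]$ is solvable, so parts 2 and 3 of Lemma~\ref{lem:stage}
force $\|u\|\le\|w\|$. As $\|\hat B_0^*Y\hat B_0\|\le5$, we obtain
$\|\hat B_0^*Y\hat C_0\|\le6$. Because $Y=\Pi_HY\Pi_H$, comparison with
\eqref{eq:cross} shows that
\begin{equation}\label{eq:shift}
\big\|\Pi_U(\Phi_1-\Sigma^*\Phi_2\Sigma)\Pi_V\big\|=O(N^{-1/2}).
\end{equation}

\step{Step 4: the first dimension inequality.}
Let $E_1$ be the spectral subspace of $\Delta_1$ for $[0,1/N]$. Let $E_2$ be
that of $\Delta_2$ for $[0,3/(4N)]$.

Take a unit vector $\xi\in E_1$ and put $\xi'=a_1^*m_1^*\xi$. Then
$\|\xi'\|\le1$, and $\|\xi'-\xi\|\le2N^{-1/2}$ by \eqref{eq:loss}. By
\eqref{eq:control}, $\|(I-\Pi_U)\xi'\|^2\le N^{-1}+\varepsilon^2$. Together
with \eqref{eq:loss}, this gives
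\begin{equation}\label{eq:present}
\|(I-\Pi_H)\iota_1\xi\|,\ \|(I-\Pi_U)\xi\|,\ \|(I-\Pi_V)\xi\|,\
\|(I-\Pi_Z)\xi\|\le4N^{-1/2}.
\end{equation}
Each of $\Pi_H\iota_1,\Pi_U,\Pi_V,\Pi_Z$ is thus injective on $E_1$. One of
them has finite rank, so $\dim E_1<\infty$.

On $E_1$ we have $\Phi_1\ge\frac14I$. By \eqref{eq:shift} and
\eqref{eq:present},
\[
\ip{\Phi_2\Sigma\xi}{\Sigma\xi}\ge\tfrac14-O(N^{-1/2}).
\]
On $E_2^\perp$, however, $\Phi_2\le(\frac4{25}+O(N^{-1}))I$. For large $N$, no
nonzero vector of $\Sigma E_1$ is orthogonal to $E_2$. Thus
\begin{equation}\label{eq:dim}
\dim E_1\le\dim E_2 .
\end{equation}

\step{Step 5: the opposite inequality.}
We have $a_1=a_0+\iota_1q$, $a_0e=0$ and $a_0^*\iota_1e=0$. By \eqref{eq:seed},
\[
\Theta_{11}=\Theta_{00}+q+O(\varepsilon),\qquad
\Theta_{00}e=O(\varepsilon),\qquad\Theta_{00}^*e=O(\varepsilon).
\]
With \eqref{eq:rigid}, these relations give
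\[
\Delta_1=\Delta_2-q+O(\varepsilon),\qquad(I-\Delta_2)e=O(\varepsilon).
\]
The second relation shows that the projection of $e$ onto $E_2$ is
$O(\varepsilon)$, and that $(\Delta_2-q)e=O(\varepsilon)$. In particular
$e\notin E_2$. For $0\ne y=\zeta+te$ with $\zeta\in E_2$,
\[
\ip{\Delta_1y}{y}\le\ip{\Delta_2\zeta}{\zeta}+O(\varepsilon)\|y\|^2
\le\Big(\frac3{4N}+O(N^{-2})\Big)\|y\|^2<\frac{\|y\|^2}{N}.
\]
No such $y$ is orthogonal to $E_1$. Hence $\dim E_2+1\le\dim E_1<\infty$,
which contradicts \eqref{eq:dim}. This proves part 2.

The final assertion follows from \cite[Section 5]{sy}, because
\eqref{eq:block} makes the gains bounded when $\mathbb B=I$.
\end{pf}

\begin{rem}\label{rem:wave}
The example transfers to any unitary group $S$ on $H$, such as that of the
wave equation. Use the coefficients $S(s)B(s)$, $S(s)C(s)$ and $M(s)S(-s)$.
If $\Pi_H$ commutes with $S$ and $\hat S=S\Pi_H$, the substitution
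$P(s)\mapsto S(s)^*P(s)S(s)$ reduces both the plant and the model to those
above. Every modal truncation that satisfies \eqref{eq:seed} therefore fails.
\end{rem}

\begin{rem}
The failure occurs even in arbitrarily fine models in which the level
$\gamma$ is attainable. Fix a finite-rank $\Pi_V$, let the other projections
tend to $I$, and use the feedback $\Pi_UK_U\Pi_H$. The closed-loop impulse
responses converge boundedly and strongly, and hence pointwise in norm, since
they end in the factor $\Pi_V$. The gain of the model is eventually less than
$\gamma$. These models have an LQ controller and a $\gamma$-attenuating
controller, but no Nash equilibrium.
\end{rem}

\section{Convergence of Weighted Models}

Fix orthonormal bases of the four spaces. Regard all coefficients and all
$S(t)$ as operators on $H\oplus U\oplus V\oplus Z$. Let $\pi_k$ be the
projection onto the first $k$ basis vectors of each space. The next lemma is
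the standard construction of a quasicentral approximate unit
\cite{arveson,kasparov}. We include its short proof.

\begin{lem}\textit{(Almost commuting cutoffs)}\label{lem:qc}
There are finite-rank diagonal operators $h_n$ with $\pi_n\le h_n\le I$ and
$\epsilon_n:=\sup_c\|[h_n,c]\|\to0$. Here $c$ ranges over all values of $S$
and of the bounded coefficients on $[0,T]$.
\end{lem}
\begin{pf}
Write these values as $c(\lambda)$, where $\lambda$ ranges over a finite
disjoint union of compact intervals and $c,c^*$ are strongly continuous. Let
$x,y$ range over the unit ball with its weak topology. The functions
$\ip{[\pi_k,c(\lambda)]x}{y}$ are continuous on a compact space, are uniformly
bounded, and tend to zero pointwise. They therefore tend to zero weakly in the
space of continuous functions. By Mazur's theorem, some convex combination
with indices $k\ge n$ has supremum at most $1/n$. Let $h_n$ be the same
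combination of the $\pi_k$.
\end{pf}

\begin{thm}\textit{(Weighted approximation)}\label{thm:weighted}
Let Assumption~\ref{as:disc} hold, and let $P$ be a nondegenerate solution.
Suppose that one of the following conditions holds:
\begin{enumerate}
\item[(a)] $B_2\equiv0$ or $C_2\equiv0$;
\item[(b)] the coefficients are time invariant.
\end{enumerate}
Then there is a consistent sequence of weighted models, with weights diagonal
in the prescribed bases, that have nondegenerate solutions. The operators
$\hat P,\hat K$ are uniformly bounded, and for every $\xi\in H$,
\[
\sup_{s\in[0,T]}\Big(\|(\hat P(s)-P(s))\xi\|
+\|(\hat K(s)-K(s))\xi\|\Big)\to0 .
\]
\end{thm}
\begin{pf}
\step{Step 1: a path of solvable plants.}
We construct continuous functions $m,b:[0,T]\times[0,1]\to[0,1]$ with
\[
m(s,1)=b(s,1)=1,\qquad m(s,0)=0,
\]
and the following property. The plant with coefficients $m(s,\theta)M$,
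$b(s,\theta)B_i$ and $b(s,\theta)C_i$ has an $L$-regular solution $P^\theta$,
with $L$ independent of $\theta$. Let
$\chi(y)=\min\{1,\max\{0,y/\delta\}\}$, where $\delta>0$ is small.

In case (b), take $b=1$ and $m=\chi(\theta(T+\delta)-s)$. Put
$t=\min\{T,\theta(T+\delta)\}$. Define $\tilde P(s)=P(s+T-t)$ for $s\le t$ and
$\tilde P(s)=0$ for $s>t$. By time invariance, $\tilde P$ solves the game with
output $\mathbf 1_{[0,t]}M$. The block does not involve $M$, and $m$ differs
from $\mathbf 1_{[0,t]}$ on a set of measure at most $\delta$. Thus $\tilde P$
is uniformly regular, with residual $O(\delta)$, and Lemma~\ref{lem:stab}
gives $P^\theta$.

In case (a), first take $m=1$ and $b=\chi(s+\delta-(1-\theta)(T+\delta))$.
Put $t=\min\{T,(1-\theta)(T+\delta)\}$. Let $\tilde P=P$ on $[t,T]$, and
continue it to $[0,t]$ with both inputs removed. The equation there is linear,
so $\tilde P$ exists and is bounded independently of $t$.

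The function $b$ differs from $\mathbf 1_{[t,T]}$ only on $[t-\delta,t]$, where
$\|\tilde P-P\|=O(\delta)$. On that interval the block is within $O(\delta)$ of
\[
(1-b^2)\diag(I,\gamma^2I)+b^2\,\mathbb B(P).
\]
By (a), this operator is block diagonal and uniformly positive. The residual
is again $O(\delta)$, and Lemma~\ref{lem:stab} applies. At $\theta=0$ we have
$b=0$. Extend the path by decreasing $m$ from $1$ to $0$ with $b=0$, which
multiplies the solution by $m^2$, and reparametrize it by $[0,1]$.

In both cases $P^1=P$. Applying Lemma~\ref{lem:stab} to $P^\theta$ in the
neighbouring plants, together with uniqueness, shows that
$\theta\mapsto P^\theta$ is continuous in $\|\cdot\|_\infty$.

\step{Step 2: substitution of $h_n$ for $\theta$.}
Let $\mathfrak F$ be the class of bounded operator families $f(\theta)$,
possibly depending on time variables, such that uniformly in those variables
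\begin{itemize}
\item $f$ is norm continuous in $\theta$, and
\item $\|[h_n,f(\theta)]\|\to0$ for each $\theta$.
\end{itemize}
This class is closed under sums, products, adjoints and uniformly bounded
inverses. It contains $S$ and the coefficients of Step 1. Taking commutators
in \eqref{eq:block} and \eqref{eq:mild} gives
\[
\|[h_n,P^\theta(s)]\|\le C\epsilon_n+C\int_s^T\|[h_n,P^\theta(r)]\|\,dr .
\]
By Gronwall's inequality, $\mathfrak F$ also contains $P^\theta$.

For an integer $k$, choose continuous $\varphi_0,\dots,\varphi_k\ge0$ on
$[0,1]$ with $\sum_j\varphi_j^2=1$ and $\varphi_j(\theta)=0$ for
$|\theta-j/k|\ge1/k$. Define
\[
\mathcal Q[f]=\sum_{j=0}^k\varphi_j(h_n)\,f(j/k)\,\varphi_j(h_n).
\]
This map is unital, positive and contractive, and it commutes with time
integrals. Write $Q\simeq Q'$ if $\lim_k\limsup_n\sup\|Q-Q'\|=0$, where the
supremum is over the time variables. We claim that
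\begin{equation}\label{eq:mult}
\mathcal Q[f]\,\mathcal Q[g]\simeq\mathcal Q[fg],\qquad f,g\in\mathfrak F .
\end{equation}

Fix $k$. By polynomial approximation, the $\varphi_j(h_n)$ commute
asymptotically with the values of $f$ and $g$. Put
$\psi_{jl}=(\varphi_j\varphi_l)(h_n)$. Up to an error that vanishes as
$n\to\infty$, the difference of the two sides of \eqref{eq:mult} is
\[
\sum_{|j-l|\le1}\psi_{jl}\,f(j/k)\big(g(l/k)-g(j/k)\big)\,\psi_{jl}.
\]
Since $\sum\psi_{jl}^2=I$, its norm is at most $\sup\|f\|$ times the modulus
of continuity of $g$ at $1/k$. This proves \eqref{eq:mult}.

The same commutation gives $\mathcal Q[c]\simeq c$ for $c\in\mathfrak F$
independent of $\theta$. For a jointly continuous scalar function $w$, uniform
continuity gives $\mathcal Q[wI]\simeq w(s,h_n)$.

\step{Step 3: the weighted plant.}
Consider the plant in which $M,B_i,C_i$ are replaced by
\begin{equation}\label{eq:taper}
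m(s,h_n)M(s),\qquad B_i(s)b(s,h_n),\qquad C_i(s)b(s,h_n).
\end{equation}
Mark its data by $n$, and put $\tilde P=\mathcal Q[P^\theta]$. By Step 2,
$\mathbb B_n(\tilde P)\simeq\mathcal Q[\mathbb B^\theta]$. The latter has
uniformly positive diagonal entries. By \eqref{eq:mult}, it has the
approximate two-sided inverse $\mathcal Q[(\mathbb B^\theta)^{-1}]$. Hence
$\tilde P$ is $2L$-regular when $k$, and then $n$, is large. Further
applications of \eqref{eq:mult} give
\[
\mathcal K_n(\tilde P)\simeq\mathcal Q[K^\theta],\qquad
S^*\mathfrak R_{i,n}(\tilde P)S\simeq\mathcal Q[S^*\mathfrak R_i^\theta S].
\]
Integrating the second relation shows that $\mathcal T_n\tilde P\simeq\tilde P$.

By Lemma~\ref{lem:stab}, the plant \eqref{eq:taper} has a uniformly regular
solution $P_n$ for large $n$. It is unique, hence independent of $k$, and
\[
P_n\simeq\mathcal Q[P^\theta],\qquad K_n\simeq\mathcal Q[K^\theta].
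\]
For fixed $k$ we have $\varphi_j(h_n)\to\varphi_j(1)I$ strongly. The sets
$\{P(s)\xi\}$ and $\{K(s)\xi\}$ are relatively compact. Thus
$\mathcal Q[P^\theta]\xi\to P\xi$ and $\mathcal Q[K^\theta]\xi\to K\xi$,
uniformly in time. The same follows for $P_n\xi$ and $K_n\xi$.

\step{Step 4: passage to finite dimensions.}
Since $m(s,0)=0$ and $h_n$ has finite rank, the output operator in
\eqref{eq:taper} has finite rank. Apply part 1 of
Proposition~\ref{prop:compact} to this plant, with the given state
discretization and with coordinate projections on $U,V,Z$. Choose a model of
index at least $n$ whose solution and gains are within $1/n$ of $P_n,K_n$.
Since $h_n$ is diagonal, this is a weighted model of the original plant. Its
weights equal one on the first $n$ basis vectors, so the sequence is
consistent.
\end{pf}

\begin{rem}
In case (b), the only change to a plain model is that the output coordinates
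stop being charged at staggered times. In case (a), the input coordinates
become available at staggered times. The cutoffs $h_n$ depend only on the
plant and the bases.
\end{rem}

\section{A Determinant Obstruction for Input-Dependent Noise}

\subsection{The Counterexample}

The hypothesis that (a) or (b) holds cannot be removed from
Theorem~\ref{thm:weighted}. A path of invertible feedback blocks can join the
identity to a finite-rank perturbation with negative determinant. A path of
invertible matrices cannot.

\begin{thm}\textit{(Failure of weighted models)}\label{thm:parity}
Let $S$ be noncompact, let $U,V,Z$ be infinite dimensional, and let
$T,\gamma>0$. There are coefficients for which the game has a nondegenerate
solution $P$ with the following property. For some $s_0\in[0,T)$, some
two-dimensional $H_*\subset H$, unit vectors $e_U\in U$ and $e_V\in V$, and
some $\varepsilon>0$, every solution $\hat P$ of every weighted model with
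\[
\|D_U(s_0)e_U\|\ge1-\varepsilon,\qquad\|D_V(s_0)e_V\|\ge1-\varepsilon
\]
satisfies
\[
\max_{i=1,2}\ \max_{\xi\in H_*,\,\|\xi\|=1}
\big|\ip{(\hat P_i(s_0)-P_i(s_0))\xi}{\xi}\big|\ge\varepsilon .
\]
No condition is placed on $\Pi_H$ or $\hat A$.
\end{thm}
\begin{pf}
We may take $\gamma=1$ by Remark~\ref{rem:scale}.

\step{Step 1: a plant with zero generator.}
Use the state space $H_0=\ell^2\oplus\ell^2$ and the interval $[0,3]$.
Identify $U,V$ with $\ell^2$ and $Z$ with $H_0$. Let $e_U=e_V=e$ and
$q=e\otimes e$. Coefficients that are not mentioned are zero.

For large $N$, take $M=\diag(I,N^{-1}I)$ on $[2,3]$ and
$C_1=\sqrt{N^2-1}\,\iota_2$ on $[1,2)$. By Lemma~\ref{lem:stage},
\begin{equation}\label{eq:prep}
P_1(1)=-I,\qquad P_2(1)=\diag(I,N^2I).
\end{equation}

Choose a skew-adjoint $\mathcal J$ on $\ell^2$ with $\mathcal J^2=-I$, and a
skew-adjoint $\mathcal J'$ with $(\mathcal J')^2=-(I-q)$. Both exist because
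$\ell^2$ and $e^\perp$ are infinite dimensional. For $0\le t\le\pi$, the
orthogonal operators $\exp(t\mathcal J)\exp(t\mathcal J')$ join $I$ to $I-2q$.
Hence there is a norm-continuous orthogonal path $\Omega$ on $[0,1]$ with
\[
\Omega=I-2q\ \text{ on }[0,\tfrac13],\qquad\Omega=I\ \text{ on }[\tfrac23,1].
\]
Let $\Gamma(0)=q$, $\Gamma=I$ on $[\frac13,\frac23]$, and $\Gamma(1)=0$, with
affine interpolation in between. Then $\Gamma(\Omega-I)=\Omega-I$ throughout.
On $[0,1)$, set
\[
A_2=\sigma I,\qquad B_2=\binom{\Gamma}{N^{-1}\Gamma},\qquad
C_2=\sqrt{3/N}\binom{\Gamma}{\Omega-I}.
\]

If $\sigma=0$, the constant pair \eqref{eq:prep} with $K=0$ is a solution on
$[0,1]$. The diagonal entries of its block are $I+2\Gamma^2$ and
$I+O(N^{-1})$. The Schur complement of the first entry is
\[
I+3\Gamma^3(I+2\Gamma^2)^{-1}(\Omega-I)+O(N^{-1})=\Omega+O(N^{-1}).
\]
Fix $N$ so large that this solution is nondegenerate.

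At time zero, $B_2u=\ip{u}{e}b$ and $C_2v=\ip{v}{e}c$, where
\[
b=(e,N^{-1}e),\qquad c=\sqrt{3/N}\,(e,-2e).
\]
Let $H_*$ be the span of $b$ and $c$. For a self-adjoint pair $Q$, define
\[
d(Q;\beta,\kappa)=\big(1+\beta\ip{Q_2b}{b}\big)\big(1+\kappa\ip{Q_1c}{c}\big)
-\beta\kappa\ip{Q_2b}{c}\ip{Q_1b}{c}.
\]
For the pair \eqref{eq:prep} and $\beta=\kappa=1$, its value is
$-3-30/N-6/N^2$. By Lemma~\ref{lem:stab}, we can fix $\sigma>0$ so small that
the plant has a nondegenerate solution with
\begin{equation}\label{eq:neg}
d(P(0);1,1)<0 .
\end{equation}

\step{Step 2: transfer to the given semigroup.}
Choose $t_0\in(0,T]$ with $S(t_0)$ noncompact, and put $s_0=T-t_0$. Rescale
the plant of Step 1 to $[s_0,T]$, and mark its data by a tilde.

The operator $S(t_0)$ is bounded below on some infinite-dimensional closed
subspace, which we identify with $H_0$. Choose a bounded $\Lambda:H\to H_0$
with $\Lambda S(t_0)|_{H_0}=I$, and put $\Xi(s)=\Lambda S(T-s)$. Then
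\[
\Xi(s)S(s-s_0)|_{H_0}=I,\qquad \Xi(r)S(r-s)=\Xi(s).
\]
On $[s_0,T]$, define
\[
B_i=S(s-s_0)\tilde B_i,\qquad C_i=S(s-s_0)\tilde C_i,\qquad M=\tilde M\Xi,
\]
keep the same scalar $A_2$, and take $A_1=0$. Before $s_0$, let all bounded
coefficients vanish.

Substitute $P_i=\Xi^*\tilde P_i\Xi$ and $K=\tilde K\Xi$. The block is
unchanged, \eqref{eq:block} holds, and
$\mathfrak R_i=\Xi^*\tilde{\mathfrak R}_i\Xi$. Hence \eqref{eq:mild} holds on
$[s_0,T]$, and it defines $P$ at earlier times. This solution is
nondegenerate. Since $\Xi(s_0)$ is the identity on $H_0$, \eqref{eq:neg}
becomes $d(P(s_0);1,1)<0$.

\step{Step 3: the sign in finite dimensions.}
Let $[s_0,s_1]$ be the image of $[0,1]$, and take any solution of a weighted
model. On $[s_0,s_1)$ we have $\hat B_1=\hat C_1=0$, and $\hat A_2=\sigma'I$
on $\Pi_HH$ for some $\sigma'>0$. Equation \eqref{eq:block} reads
\[
\hat K_U=-\hat B_2^*\hat P_2\hat G,\qquad \hat K_V=-\hat C_2^*\hat P_1\hat G .
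\]
Inserting this into the definition of $\hat G$ gives, on $\Pi_HH$,
\[
\mathcal D\hat G=\sigma'I\quad\text{a.e.},\qquad
\mathcal D=I+\hat B_2\hat B_2^*\hat P_2+\hat C_2\hat C_2^*\hat P_1 .
\]
The matrix $\hat G$ is essentially bounded, so $|\det\mathcal D|$ is bounded
away from zero a.e. The matrix $\mathcal D$ is continuous on $[s_0,s_1]$, and
$\mathcal D(s_1)=I$. Therefore $\det\mathcal D(s_0)>0$. By Sylvester's
determinant identity,
\[
\det\mathcal D(s_0)=d\big(\hat P(s_0);\|D_U(s_0)e\|^2,\|D_V(s_0)e\|^2\big).
\]
The function $d$ is a fixed polynomial in $\beta$, $\kappa$ and the two
quadratic forms restricted to $H_*$. It is negative in a neighbourhood of
$(P(s_0);1,1)$. This gives the required $\varepsilon$.
\end{pf}

\begin{cor}\textit{(Exact condition on the semigroup)}\label{cor}
Let $U,V,Z$ be infinite dimensional, and fix $T,\gamma>0$. Let
Assumption~\ref{as:disc} hold, as it does for quasi-contractive $S$. The
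following statements are equivalent.
\begin{enumerate}
\item The semigroup $S$ is compact.
\item For all coefficients as in Assumption~\ref{as:plant}, every
nondegenerate solution is the uniform operator-norm limit of solutions of a
consistent sequence of Galerkin models.
\item For all such coefficients, every nondegenerate solution is the limit, in
the weak operator topology at each time, of solutions of a consistent sequence
of weighted models.
\end{enumerate}
\end{cor}
\begin{pf}
Proposition~\ref{prop:compact} shows that 1 implies 2, and 2 clearly implies
3. Theorem~\ref{thm:parity} shows that 3 fails when 1 does.
\end{pf}

\subsection{Scope of the Results}

Theorem~\ref{thm:det} allows all subspaces and square-integrable gains, but it
concerns the zero generator. Its extension in Remark~\ref{rem:wave} is
restricted to modal state subspaces.

Theorem~\ref{thm:parity} allows every noncompact semigroup and every state
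discretization. It needs continuous weights, and it needs each model to have
essentially bounded gains, which is the strategy class of \cite{szmt}. No
bound uniform over the models is assumed. We make no claim there for gains
that are only square integrable.

Theorem~\ref{thm:weighted} gives convergence of gains and equilibrium costs
for each initial state. It gives no rate, and it does not assert that a
finite-rank gain attains the level $\gamma$ in the original plant.

\section{Concluding Remarks}

For nondegenerate solutions, the operator-norm convergence found in
\cite{szmt} for a diagonal heat equation extends, with suitable subspaces, to
noncommuting coefficients when the semigroup is compact and consistently
discretized. It does not extend to the general setting of that paper: a
solvable deterministic game can lose its equilibrium under every sufficiently
fine finite-rank projection. Time-dependent weights restore convergence for
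time-invariant plants and for plants with at most one input in the diffusion.
For time-varying noise that depends on both inputs, continuous weights can
fail as well.

Both counterexamples have time-varying coefficients. Whether a time-invariant
plant can require weights remains open.

\end{document}
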